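# A short proof of the approximation bounds for norm constrained deep neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maiale, Trofimova and De Marinis state upper and lower bounds for the approximation of Hölder functions by norm constrained networks. We give elementary proofs of both, after a necessary correction. The upper bound is false as printed: the depth must depend on the smoothness $r$, and the case $d=1$, $r<1$ must be excluded. With these two changes we prove it for all $d$ and $r$, without its second error term. The printed depth suffices when $d\ge3$ and $r<2d(2\lceil\log_2d\rceil-1)$. The construction rests on one identity for $t^p$ and a sum over dyadic scales. The lower bound is proved in full by testing the networks against random signs.

**Keywords:** approximation theory, neural networks, norm constraints. *MSC:* 41A25, 41A29, 68T07.

## 1. Introduction

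A neural network of depth $L$ alternates affine maps with entrywise nonlinearities:
$$\phi=\ell_L\circ\sigma_{L-1}\circ\ell_{L-1}\circ\dots\circ\sigma_0\circ\ell_0,\qquad \ell_i(u)=A_iu+b_i .$$
Let $\|(A,b)\|$ be the largest $1$-norm of a row of $(A,b)$. The class $\mathcal{NN}(W,L,K)$ consists of the networks $\mathbb R^d\to\mathbb R$ with at most $W$ neurons per layer and
$$\prod_{i=0}^L\max\{1,\|(A_i,b_i)\|\}\le K .$$
As in Maiale, Trofimova and De Marinis (2025), cited below as [MTD], different neurons may have different activations. We allow the three that are used there: a given function $\sigma$, the ReLU $t_+=\max\{t,0\}$ (their Lemma 3.1), and the identity (their Proposition 2.2). We write $\mathcal E(W,L,K)$ for the worst uniform error of this class on the Hölder ball of smoothness $r$.

Yarotsky (2017) approximated smooth functions by ReLU networks through local Taylor polynomials. Jiao, Wang and Yang (2023) added control of the norm, and reached the error $N^{-r}$ with width of order $N^{d+r/2}$ and norm of order $N^{d+1}$. They also proved a lower bound, using packing numbers and Sudakov minoration.

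Yang and Zhou (2025) reduced the width to $N^d$ and the norm to $N^{(d+3)/2-r}$, provided $r<(d+3)/2$. Their proof uses spherical harmonics and a sharp theorem of Siegel (2025) on shallow networks. Mao, Siegel and Xu (2026) work with the Radon transform instead of spherical harmonics, and Li and Yang (2026) treat Sobolev norms. Maiale (2026) lowers the norm further at the price of a larger width. Nagler (2026) finds the optimal rate when the individual weights are bounded, rather than the product of the norms.

The main theorem of [MTD], their Theorem 2.1, has two parts. The first asserts that, if $\sigma(t)=a_1t+a_2t^2+a_3t^3+O(t^4)$ near zero with $a_2\neq0$, then
$$\mathcal E(W,L,K)\le C_1W^{-r/d}+C_2K^{-1}\qquad\text{for } W\ge c_1,\quad K\ge c_2W,\quad L\ge2\lceil\log_2d\rceil. \tag{1.1}$$
The second asserts that $\mathcal E(W,L,K)\gtrsim(K^2L)^{-r/(d-2r)}$ when $d>2r$.

**Statement (1.1) is false in this generality**, so it cannot be proved as printed. In this paper we prove a corrected version of (1.1), and the lower bound in full. Our upper bound needs no expansion of $\sigma$, no tree of multiplications and no harmonic analysis. Our lower bound needs no codes, packing numbers, Sudakov minoration or lower estimates of Rademacher complexity. Beyond calculus and elementary probability, we quote only the bounded differences inequality.

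### 1.1. Outline of the paper

Section 2 collects the tools and states the main theorem. Sections 3 and 4 prove the upper and the lower bound. Appendix A contains the counterexamples to (1.1).

## 2. Preliminaries

Constants $c,C>0$ may change from line to line. Unless stated otherwise, they depend only on $d$ and $r$.

### 2.1. Neural networks

Let $\mathcal R(W,L,K)$ be the set of ReLU networks, of any input and output dimension, that have $L$ hidden layers of at most $W$ neurons and satisfy
$$\|(A_i,b_i)\|\le1\quad(i<L),\qquad\|(A_L,b_L)\|\le K .$$
For $K\ge1$, those that map $\mathbb R^d$ to $\mathbb R$ belong to $\mathcal{NN}(W,L,K)$. For $L\geq1$ the set grows with $L$, because a ReLU layer can copy the nonnegative output of the previous one. The following rules are standard; compare Jiao et al. (2023, Proposition 2.5).

**Proposition 2.1.**

1. *If $\phi_i\in\mathcal R(W_i,L,K_i)$ share their input, then $(\phi_i)_i\in\mathcal R(\sum W_i,L,\max K_i)$ and $\sum c_i\phi_i\in\mathcal R(\sum W_i,L,\sum|c_i|K_i)$.*
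2. *If $\phi_i\in\mathcal R(W_i,L_i,K_i)$ and $K_1\ge1$, then $\phi_2\circ\phi_1\in\mathcal R(\max W_i,L_1+L_2,K_1K_2)$.*
3. *Let $u:\mathbb R\to[-1,1]$ be continuous and piecewise linear, with $n$ knots $t_i\in[-2,2]$ and slope jumps $\gamma_i$. Then $u\in\mathcal R(n,1,1+3\sum|\gamma_i|)$.*

*Proof.* For (1), place the networks side by side. For (2), divide the last layer of $\phi_1$ and all biases of $\phi_2$ by $K_1$, and merge the two adjacent affine maps. By homogeneity this computes $(\phi_2\circ\phi_1)/K_1$, and it remains to multiply the last layer by $K_1$. For (3), write $u(t)=u(-2)+\sum3\gamma_i\big((t-t_i)/3\big)_+$. ∎

We use these rules without further mention. To apply (3) to a function needed only on an interval, we extend it by constants.

### 2.2. Rademacher complexity

Let $\xi$ be uniform on $\{\pm1\}^n$. The bounded differences inequality (McDiarmid, 1989) states that, if flipping any one sign changes $X(\xi)$ by at most $2b$, then
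$$\mathbb P(X\ge\mathbb EX+u)\le e^{-u^2/(2nb^2)},\qquad u>0. \tag{2.1}$$

A *contraction* is a $1$-Lipschitz function $g:\mathbb R\to\mathbb R$ with $g(0)=0$. It acts on vectors entrywise. For $\lambda>0$ and a nonempty bounded set $T\subset\mathbb R^n$, put
$$Z_\lambda(T)=\mathbb E\sup_{t\in T}e^{\lambda\langle\xi,t\rangle}.$$
The next lemma is a case of the contraction principle of Ledoux and Talagrand (1991). The one after it is the argument of Golowich, Rakhlin and Shamir (2018). We include both proofs.

**Lemma 2.1.** *Every contraction $g$ satisfies $Z_\lambda(g(T))\le Z_\lambda(T)$.*

*Proof.* It suffices to apply $g$ to one coordinate at a time, say the first. Fix the other signs and set
$$w(t)=e^{\lambda\sum_{i\ge2}\xi_it_i},\qquad P_\pm=\sup_{t\in T}w(t)e^{\pm\lambda t_1},\qquad P=\max\{P_+,P_-\}.$$
For $t,t'\in T$, let $a=w(t)e^{\lambda g(t_1)}$ and $b=w(t')e^{-\lambda g(t_1')}$. Since $|g(u)|\le|u|$, we have $a,b\le P$. Since $g$ is $1$-Lipschitz, we have $ab\le P_+P_-$. Thus $(P-a)(P-b)\ge0$ gives
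$$a+b\le P+ab/P\le P_++P_- .$$
Take the supremum over $t,t'$ and average over the other signs. ∎

**Lemma 2.2.** *Let $\sigma$ and $g$ be contractions. Fix $x_1,\dots,x_n\in[0,1]^d$, $L\ge1$, and numbers $\kappa_0,\dots,\kappa_L\ge1$ with product $\kappa$. Let $T$ be the set of vectors $(\phi(x_1),\dots,\phi(x_n))$, where $\phi$ ranges over the networks with $\|(A_i,b_i)\|\le\kappa_i$ for all $i$. Then*
$$\mathbb E\sup_{t\in g(T)}\langle\xi,t\rangle\le C\kappa\sqrt{nL}.$$

*Proof.* Let $T_i$ be the same set for depth $i$ and bounds $\kappa_0,\dots,\kappa_i$. Each $T_i$ contains $(1,\dots,1)$, which accounts for the next bias. Hence $T_i/\kappa_i$ lies in the convex hull of the six sets $\pm\sigma(T_{i-1})$, $\pm(T_{i-1})_+$ and $\pm T_{i-1}$. By convexity and Lemma 2.1,
$$Z_\lambda(T_i)\le6Z_{\lambda\kappa_i}(T_{i-1}).$$
The set $T_0/\kappa_0$ is the convex hull of $2(d+1)$ vectors in $[-1,1]^n$. Since $\cosh u\le e^{u^2/2}$, we obtain
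$$Z_\lambda(g(T))\le Z_\lambda(T_L)\le2(d+1)6^Le^{n\lambda^2\kappa^2/2}.$$
Apply Jensen's inequality with $\lambda=\kappa^{-1}\sqrt{L/n}$. ∎

### 2.3. Main results

**Definition 2.1.** Let $r=m+\beta$, with $m\ge0$ an integer and $\beta\in(0,1]$. The class $\mathrm{Lip}_r$ consists of the functions $f\in C^m(\mathbb R^d)$ such that $|\partial^sf|\le1$ for $|s|\le m$, and $|\partial^sf(x)-\partial^sf(y)|\le\|x-y\|_\infty^\beta$ for $|s|=m$. With the uniform norm taken on $[0,1]^d$, we set
$$\mathcal E(W,L,K)=\sup_{f\in\mathrm{Lip}_r}\ \inf_{\phi\in\mathcal{NN}(W,L,K)}\|f-\phi\|_\infty .$$

Our depth threshold is
$$L_0=\begin{cases}1+\lceil1/r\rceil&\text{if } d=2 \text{ and } r\le1/2,\\ 2+\lfloor r/(2d)\rfloor&\text{otherwise.}\end{cases}$$

**Theorem 2.1.** *Fix $d\ge1$ and $r>0$.*

*(i) **Upper bound.** Suppose that $d\ge2$ or $r\ge1$. For every $\sigma$, and all $W\ge1$, $K\ge W$ and $L\ge L_0$,*
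$$\mathcal E(W,L,K)\le CW^{-r/d}.$$

*(ii) **Lower bound.** Suppose that $d>2r$ and that $\sigma$ is a contraction. For all $W,L,K\ge1$,*
$$\mathcal E(W,L,K)\ge c\,(K^2L)^{-r/(d-2r)}.$$

**Remark 2.1.** Part (i) gives (1.1) with its printed depth, and without the term $K^{-1}$, in the following cases:

- $d\ge3$ and $0<r<2d(2\lceil\log_2d\rceil-1)$;
- $d=2$ and $1/2<r<4$.

Proposition A.1 shows that no threshold independent of $r$ is valid, and that no threshold at all is valid when $d=1$ and $r<1$. Our construction uses only the ReLU neurons of the class. The construction of [MTD] also relies on such neurons, and we make no claim for networks built from $\sigma$ alone.

**Remark 2.2.** The hypothesis in (ii) is not an added one. The proof in [MTD] invokes their Lemma 2.1(i) and (iii), which require that $\sigma$ be $1$-Lipschitz with $\sigma(0)=0$. They also require smoothness near zero and $\sigma'(0)>0$, which we do not need.

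## 3. Upper bound

We first approximate products with a bounded norm. We then split $f$ into dyadic scales. Fine scales have small coefficients, which keeps the norm low. Coarse scales have few terms, so each of their terms can receive many neurons.

Throughout, $\Lambda(t)=(1-|t|)_+$.

### 3.1. Approximation of products

The following lemma extends to all powers the sawtooth construction of $t^2$ by Yarotsky (2017) and Lu, Shen, Yang and Zhang (2021). Polarization was used for networks by Lin, Tegmark and Rolnick (2017). Products of bounded norm that preserve zeros appear in Jiao et al. (2023).

**Lemma 3.1.** *For all integers $p\ge1$, $J\ge0$ and $k\ge1$ there is $\Pi\in\mathcal R(Ck,J,C)$, with $C=C(p,J)$, such that*
$$|\Pi(z)-z_1\cdots z_p|\le Ck^{-2J}\quad\text{on }[-1,1]^p,\qquad \Pi(z)=0\quad\text{whenever } z_1\cdots z_p=0 .$$

*Proof.* We use induction on $J$, for all $p$ at once. For $J=0$ take $\Pi=0$.

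Let $J\ge1$, and let $q$ be the piecewise linear interpolant of $t^p$ at the nodes $\nu/k$, $\nu\in\mathbb Z$. Its slope jumps inside $[-1,1]$ are at most $C/k$, so $q\in\mathcal R(Ck,1,C)$ on that interval. With $y_\nu=kt-\nu$ we have
$$q(t)=\sum_\nu\Lambda(y_\nu)\Big(t-\frac{y_\nu}k\Big)^p,\qquad\sum_\nu\Lambda(y_\nu)=1,\qquad\sum_\nu\Lambda(y_\nu)y_\nu=0 .$$
Let $\alpha$ and $\eta$ be the continuous $3$-periodic functions that equal $\Lambda(y)$ and $y$ on $[-1,1]$ and are affine on $[1,2]$. Expanding the power and grouping the indices $\nu$ modulo $3$, we get
$$t^p=q(t)-\sum_{i=2}^p\binom pi(-k)^{-i}\sum_{a=0}^2t^{p-i}\,\alpha(kt-a)\,\eta(kt-a)^i. \tag{3.1}$$

Each term of the inner sum is a product of $p+1$ factors. On $[-1,1]$, every factor is bounded by $1$, has at most $Ck$ knots and has slopes at most $2k$ in absolute value. It therefore lies in $\mathcal R(Ck,1,Ck^2)$. By induction, each product is within $Ck^{-2(J-1)}$ of a network in $\mathcal R(Ck,J,Ck^2)$. Its coefficient in (3.1) is at most $Ck^{-2}$ in absolute value. Hence some $Q\in\mathcal R(Ck,J,C)$ satisfies $|Q(t)-t^p|\le Ck^{-2J}$ on $[-1,1]$.

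Now set
$$\Pi(z)=\frac{p^p}{2^pp!}\sum_{\varepsilon\in\{\pm1\}^p}\varepsilon_1\cdots\varepsilon_p\;Q\Big(\frac{\langle\varepsilon,z\rangle}p\Big).$$
With $t^p$ in place of $Q(t)$, the right side equals $z_1\cdots z_p$, because only the monomial that is odd in every variable survives. This gives the error bound. If $z_i=0$, the terms cancel in pairs on flipping $\varepsilon_i$. ∎

### 3.2. Approximation of a regular function

Let $G_N=\{0,\dots,N\}^d$ and $H(y)=\prod_{i=1}^d\Lambda(y_i)$. The functions $H(Nx-\nu)$, $\nu\in G_N$, sum to one on $[0,1]^d$, and at most $2^d$ of them are nonzero at any point. A *block of scale $N$* is a function
$$g(x)=\sum_{\nu\in G_N}\sum_{|s|\le m}c_{\nu,s}\,H(Nx-\nu)\,(Nx-\nu)^s,\qquad|c_{\nu,s}|\le1 .$$

**Lemma 3.2.** *There is $C_0=C_0(d,r)$ such that every $f\in\mathrm{Lip}_r$ admits blocks $g_j$ of scale $2^j$ with*
$$\Big\|f-C_0\sum_{j=0}^I2^{-jr}g_j\Big\|_\infty\le C2^{-Ir}\qquad\text{for all } I\ge0 .$$

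*Proof.* Let $T_z$ be the Taylor polynomial of $f$ of degree $m$ at $z$, so that $|f(x)-T_z(x)|\le C\|x-z\|_\infty^r$. Then
$$F_N(x)=\sum_{\nu\in G_N}H(Nx-\nu)\,T_{\nu/N}(x)$$
satisfies $\|f-F_N\|_\infty\le CN^{-r}$, and $F_1$ is a block. By telescoping, it suffices to show that $N^r(F_N-F_{N/2})$ is a bounded multiple of a block when $N$ is even.

A coarse hat equals its interpolant on the fine grid. That is, $H(Nx/2-\mu)=\sum_\nu H(\nu/2-\mu)H(Nx-\nu)$ on the cube. Therefore
$$F_N-F_{N/2}=\sum_{\nu\in G_N}H(Nx-\nu)P_\nu,\qquad P_\nu=\sum_{\mu\in G_{N/2}}H(\nu/2-\mu)\,\big(T_{\nu/N}-T_{2\mu/N}\big).$$
Only indices with $\|\nu-2\mu\|_\infty\le1$ contribute. For these, both Taylor polynomials are within $CN^{-r}$ of $f$ where $\|Nx-\nu\|_\infty\le1$. So the polynomial $y\mapsto N^rP_\nu((\nu+y)/N)$ is bounded by $C$ on $[-1,1]^d$. Its degree is at most $m$, so its coefficients are bounded too. ∎

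From now on $J=1+\lfloor r/(2d)\rfloor$, so that $r<2dJ$.

**Lemma 3.3.** *Suppose that $d\ge2$ or $r\ge1$. For every block $g$ of scale $N=2^j$ and every integer $k\ge1$, there is*
$$\tilde g\in\mathcal R(CN^dk,\,L_0,\,CN^{d+r})\qquad\text{with}\qquad\|g-\tilde g\|_\infty\le Ck^{-2J}.$$

*Proof for $r\ge1$.* The function $H(y)y^s$ is unchanged if the factors $y_i$ of $y^s$ are clipped to $[-1,1]$. Thus $H(Nx-\nu)(Nx-\nu)^s$ is a product of $d+|s|$ functions in $\mathcal R(3,1,CN)$, all bounded by $1$. Replace each such product by the network of Lemma 3.1. The resulting sum lies in $\mathcal R(CN^dk,J+1,CN^{d+1})$. Since $\Pi$ preserves zeros, at most $2^d$ indices $\nu$ contribute an error at any point. ∎

The case $r<1$ is proved in Section 3.3. It remains to share the neurons among the scales, which is a classical device; see Siegel (2023) for its use with networks.

*Proof of Theorem 2.1(i).* Fix $\theta$ with $r/(2J)<\theta<d$. Given $f$ and $I\ge0$, apply Lemma 3.3 to the blocks $g_j$ with $k_j=\lceil2^{\theta(I-j)}\rceil$, and set
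$$\phi=C_0\sum_{j=0}^I2^{-jr}\tilde g_j .$$
The width of $\phi$ is at most $C\sum_j2^{jd+\theta(I-j)}$, and its norm is at most $C\sum_j2^{jd}$. Since $\theta<d$, both are at most $C'2^{Id}$. Since $2J\theta>r$, we also have
$$\|f-\phi\|_\infty\le C2^{-Ir}+C\sum_{j=0}^I2^{-jr}2^{-2J\theta(I-j)}\le C2^{-Ir}.$$
Choose the largest $I$ with $C'2^{Id}\le W$. If there is none, then $W<C'$ and the zero network suffices. ∎

### 3.3. Functions of low regularity

*Proof of Lemma 3.3 for $r<1$.* Here $d\ge2$, $J=1$ and $g=\sum_\nu c_\nu H(Nx-\nu)$. We lower the norm $N^{d+1}$ by regrouping the terms before applying Lemma 3.1.

**Case 1: $d\ge3$ or $r>1/2$.** We use a Hadamard transform with random signs, as in Ailon and Chazelle (2009). Since $2N$ is a power of two, there is a $2N\times2N$ matrix of signs with orthogonal columns. Keep $N+1$ columns, multiply them by independent random signs, and call the rows $v^1,\dots,v^{2N}$. Every $w\in\mathbb R^{N+1}$ satisfies
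$$w=\sum_\mu\hat w_\mu v^\mu,\qquad\hat w_\mu=\frac{\langle w,v^\mu\rangle}{2N}.$$
By (2.1), the event $|\hat w_\mu|>\tau\|w\|_\infty$ has probability at most $2e^{-N\tau^2}$. Take $\tau^2=(d+2)\log(2N)/N$. For any given $(2N)^{d-1}$ vectors $w$, a union bound provides signs such that $|\hat w_\mu|\le\tau\|w\|_\infty$ for all these $w$ and all $\mu$.

Let $h=\min\{d-1,2\}$. Expand the array $(c_\nu)$ in this way along its first coordinate. If $h=2$, expand the result along its second coordinate, with new signs. Writing $S_v(t)=\sum_{a=0}^Nv_a\Lambda(Nt-a)$, we obtain
$$g(x)=\tau^h\sum_{\mu_1,\dots,\mu_h}\ \sum_{\nu_{h+1},\dots,\nu_{d-1}}\ \prod_{i\le h}S_{v^{i,\mu_i}}(x_i)\prod_{h<i<d}\Lambda(Nx_i-\nu_i)\cdot S_{w^{\mu,\nu}}(x_d).$$
Here $v^{i,\mu_i}$ are the rows used at step $i$, and $\|w^{\mu,\nu}\|_\infty\le1$.

There are at most $CN^{d-1}$ products, and at most $CN^2$ of them are nonzero at any point. Every factor is bounded by $1$ and lies in $\mathcal R(CN,1,CN^2)$. Apply Lemma 3.1 with $Nk$ in place of $k$. This gives a network in $\mathcal R(CN^dk,2,C\tau^hN^{d+1})$ with error at most $CN^2(Nk)^{-2}=Ck^{-2}$. Finally, $r>1-h/2$ implies $\tau^hN\le CN^r$.

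**Case 2: $d=2$ and $r\le1/2$.** We split the grid into translates of a coarser one; compare Kohler and Langer (2021). Let $\Theta$ be the trapezoid that equals $1$ on $[-\frac13,\frac13]$ and $0$ outside $[-\frac23,\frac23]$. We prove the following claim by induction on $l\ge1$, with constants depending on $l$. The choice $l=\lceil1/r\rceil$ then gives the lemma.

*Claim. For real $N\ge1$, $\omega\in\{\Lambda,\Theta\}$ and $|c_\nu|\le1$, the function*
$$g(x)=\sum_{\nu\in\mathbb Z^2\cap[0,N]^2}c_\nu\,\omega(Nx_1-\nu_1)\,\omega(Nx_2-\nu_2)$$
*is within $Ck^{-2}$, on all of $\mathbb R^2$, of a network in $\mathcal R(CN^2k,\,l+1,\,CN^{2+1/l})$.*

For $l=1$, apply Lemma 3.1 to each term. To pass from $l$ to $l+1$, let $R=\lfloor N^{1/(l+1)}\rfloor$ and $M=N/R$, so that $1\le M\le CR^l$. We may assume $R\ge3$, since otherwise $N$ is bounded and the case $l=1$ suffices.

Set $c_\nu=0$ off the grid. For $a\in\{0,\dots,R-1\}^2$ define
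$$g_a(x)=\sum_{\mu\in\mathbb Z^2}c_{a+R\mu}\prod_{i=1}^2\Theta\big(M(x_i-a_i/N)-\mu_i\big),\qquad\chi_{b}(t)=\sum_{\substack{0\le n\le N\\ n\equiv b\ (\mathrm{mod}\ R)}}\omega(Nt-n).$$
Since $R\ge3$, we have $g_a(x)=c_{a+R\mu}$ whenever $\|Nx-a-R\mu\|_\infty\le1$. Hence
$$g(x)=\sum_ag_a(x)\,\chi_{a_1}(x_1)\,\chi_{a_2}(x_2).$$

Each $\chi_b$ takes values in $[0,1]$ and lies in $\mathcal R(CM,1,CMN)$. Each $g_a$ is a translate, by a vector in $[0,1]^2$, of a function as in the claim at scale $M$. Replace $g_a$ by its approximant, which is bounded by a constant. Factor out this constant and apply Lemma 3.1 with $p=3$ and $J=1$.

At any point at most four indices $a$ have $\chi_{a_1}\chi_{a_2}\neq0$, so the error is at most $Ck^{-2}$. The depth is $l+2$, and the width is at most $CR^2M^2k=CN^2k$. The norm is at most
$$CR^2\big(M^{2+1/l}+MN\big)\le CN^2R\le CN^{2+1/(l+1)}.\qquad∎$$

## 4. Lower bound

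A class that approximates $\mathrm{Lip}_r$ well must reproduce every sign pattern on a grid with a margin. A class of small Rademacher complexity cannot do so. The first observation is used by Yarotsky (2017), and the second is familiar from learning theory (Mendelson, 2002).

One point needs care. Lemma 2.2 prescribes a bound for each layer, whereas $\mathcal{NN}(W,L,K)$ bounds only the product. As $\sigma$ need not be homogeneous, we cannot rescale the layers, so we take a union bound over their norms.

Fix a smooth function $\psi$ supported in $[-\frac14,\frac14]^d$ with $\psi(0)=1$. For an integer $N\ge1$ and signs $\xi_\nu$, $\nu\in\{1,\dots,N\}^d$, let
$$f_\xi(x)=2\delta\sum_\nu\xi_\nu\psi(Nx-\nu),\qquad\delta=c_0N^{-r}. \tag{4.1}$$
The supports are disjoint, so the derivatives of $\sum_\nu\xi_\nu\psi(\cdot-\nu)$ up to order $m+1$ are bounded independently of $N$ and $\xi$. By scaling, $f_\xi\in\mathrm{Lip}_r$ for a small $c_0=c_0(d,r)$. Moreover $f_\xi(\nu/N)=2\delta\xi_\nu$.

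*Proof of Theorem 2.1(ii).* Let $B=B(d,r)\ge32$ be large, and put
$$N=\big\lceil(BK^2L)^{1/(d-2r)}\big\rceil,\qquad n=N^d\ge BK^2L .$$

Given a network in $\mathcal{NN}(W,L,K)$, round each $\max\{1,\|(A_i,b_i)\|\}$ up to the nearest number $\kappa_i=e^{j_i/(L+1)}$ with $j_i\ge0$ an integer. Then $\prod\kappa_i\le eK$, that is, $\sum j_i\le(L+1)(1+\log K)$. Call any sequence $(\kappa_i)$ of this form a *profile*. The number of $(L+1)$-tuples of nonnegative integers with sum at most an integer $S$ is $\binom{S+L+1}{L+1}\le2^{S+L+1}$. So the number of profiles is at most
$$2^{(L+1)(2+\log K)}<e^{4K^2L}\le e^{n/8}.$$

Fix a profile, and let $T$ be the set of Lemma 2.2 for the $n$ points $\nu/N$. Let $g$ be the clipping to $[-\delta,\delta]$, and define
$$X(\xi)=\delta^{-1}\sup_{t\in g(T)}\langle\xi,t\rangle .$$
By Lemma 2.2 and the choice of $B$,
$$\mathbb EX\le CKN^r\sqrt{nL}\le CB^{-1/2}n\le n/2 .$$
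Flipping one sign changes $X$ by at most $2$. Hence (2.1) gives $\mathbb P(X\ge n)\le e^{-n/8}$.

By the union bound, some $\xi$ satisfies $X(\xi)<n$ for every profile. For this $\xi$, every $\phi\in\mathcal{NN}(W,L,K)$ has $\xi_\nu\phi(\nu/N)<\delta$ for some $\nu$. Therefore
$$\|f_\xi-\phi\|_\infty>\delta\ge c\,(K^2L)^{-r/(d-2r)}.\qquad∎$$

## 5. Conclusions

We have proved the lower bound of [MTD]. We have also proved their upper bound for exactly those pairs $(d,r)$ for which some depth threshold makes it true.

The printed threshold $L_*=2\lceil\log_2d\rceil$ is valid in the range of Remark 2.1, and invalid for $r>dL_*(2^{L_*}+1)$. We do not decide whether this particular threshold is valid for the intermediate values of $r$, or for $d=2$ and $r\le1/2$. In those cases our proof uses the larger depth $L_0$.

## Appendix A. Counterexamples to the printed upper bound

This appendix is not used in the proof of Theorem 2.1. Consider the activation
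$$\sigma(t)=\frac12\int_{-1}^1(t-u)_+\,du-\frac14 .$$
It equals $t/2+t^2/4$ on $[-1,1]$ and is affine on each side of this interval. So it is not a polynomial, its derivative lies in $[0,1]$, and it satisfies Assumption 2.1 of [MTD].

**Proposition A.1.** *For this $\sigma$, and all $W,K\ge1$ and $L\ge0$, the following hold.*

*(a) For all $d$ and $r$, we have $\mathcal E(W,L,K)\ge c(d,r,L)\,W^{-L(2^L+1)}$.*

*(b) For $d=1$ and $r<1$, we have $\mathcal E(W,L,K)\ge c(r)\,K^{-r/(2-r)}$.*

Letting $K\to\infty$ and then $W\to\infty$ in (a), we see that the inequality in (1.1) fails at depth $L$ whenever $r>dL(2^L+1)$. For instance, (1.1) is false for $d=2$ and $r=21$. Taking $K=c_2W$ and $W\to\infty$ in (b), we see that it fails at every depth when $d=1$ and $r<1$, because $r/(2-r)<r$.

*Proof.* (a) We count polynomial pieces, as Yarotsky (2017) counts linear ones. Put $D=2^L$ and restrict $\phi$ to the edge $\{(t,0,\dots,0):0\le t\le1\}$. Each hidden layer at most doubles the degree of the pieces. It cuts each piece at no more than $2DW$ points, since every activation has at most two break points. So $\phi$ is a polynomial of degree at most $D$ on some interval of length $\rho=(2DW+1)^{-L}$.

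For a small $c=c(d,r,L)$, some $f\in\mathrm{Lip}_r$ equals $cx_1^{D+1}$ on the cube. On that interval, take the finite difference of order $D+1$ with step $\rho/(D+1)$. It annihilates $\phi$, so
$$2^{D+1}\|f-\phi\|_\infty\ge c\,(D+1)!\,\Big(\frac\rho{D+1}\Big)^{D+1}.$$

(b) We use the standard representation of a network as a difference of convex functions; see Zhang, Naitzat and Lim (2018). Let $\mathcal D(S)$ be the set of differences $v-w$ of convex $S$-Lipschitz functions on $[0,1]$. The identity
$$(v-w-u)_+=\max\{v-u,w\}-w,\qquad u\in\mathbb R,$$
shows that the ReLU preserves $\mathcal D(S)$. Averaging it over $u\in[-1,1]$ shows that $\sigma$ does too. An affine row of norm at most $\kappa$ maps functions in $\mathcal D(S)$ into $\mathcal D(\kappa S)$. Hence $\mathcal{NN}(W,L,K)\subset\mathcal D(K)$.

On the points $1/N,\dots,N/N$, the $N-2$ second differences of a convex $K$-Lipschitz function are nonnegative and sum to at most $2K/N$. The absolute second differences of $\phi$ therefore sum to at most $4K/N$. For alternating signs, those of the function (4.1) all equal $8\delta$. It follows that
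$$\|f_\xi-\phi\|_\infty\ge2c_0N^{-r}-\frac K{N(N-2)} .$$
Take $N=\lceil(BK)^{1/(2-r)}\rceil$ with $B=B(r)$ large. ∎

**Remark A.1.** The dependence of the depth on $r$ is lost in Lemma 3.4 of [MTD], where a monomial of degree up to $m$ is treated as a product of $d$ factors. For ReLU networks, the proof of (a) works with $D=1$ and shows that the rate $W^{-r/d}$ requires $L\ge r/(2d)$. For such networks, our threshold $2+\lfloor r/(2d)\rfloor$ is thus within two layers of the best possible.
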